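# A priori error bounds for IRKA-PH: stable fixed points are near-optimal for strictly dissipative port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** IRKA-PH reduces a port-Hamiltonian system by tangential interpolation. It preserves structure but meets only some of the $\mathcal H_2$-optimality conditions. We show that it nevertheless carries a global accuracy guarantee. Suppose that the dissipation matrix is positive definite. For any number $m$ of ports, every linearly stable fixed point of order $r$ approximates the state within a factor $2\sqrt{m\kappa(r+\kappa)}$ of the best $r$-dimensional subspace, where $\kappa$ is a condition number of the system. For generic systems of order at least $r+m$, the other fixed points attract only a null set of initializations. For controllable single-port systems no convergence is needed: all sufficiently late iterates are near-optimal, with a larger factor that depends only on $\kappa$. For minimal systems with independent ports, we also construct a Hamiltonian for which every linearly stable fixed point is near-optimal in $\mathcal H_\infty$ among all stable models of the same order. A weaker bound covers asymptotically stable systems with semidefinite dissipation. Convergence of the iteration is not claimed.

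## 1 Introduction

Network models of physical systems are naturally port-Hamiltonian, and they are often too large for simulation or control. A reduced model should keep this structure, since passivity and stable interconnection follow from it.

Gugercin, Polyuga, Beattie and van der Schaft [1] showed that a projection onto a tangential rational Krylov subspace does so if it is orthogonal in the energy inner product. To select the interpolation points and directions, they adapted the Iterative Rational Krylov Algorithm (IRKA) [2]. A limit of their algorithm, IRKA-PH, satisfies one of the three families of first-order $\mathcal H_2$ conditions, and they point out that this condition is not even necessary for the structured problem. Yet in their experiments the error fell sharply within a few steps, was nearly independent of the initialization, and often rivalled that of unstructured balanced truncation. Breiten and Unger [3] later observed that the method benefits from replacing the physical Hamiltonian by the minimal storage function.

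To our knowledge, no published theorem bounds the error of IRKA-PH for nonsymmetric multi-port systems in terms of the best attainable error. A priori bounds exist for balancing methods [4], and for projections in terms of the quality of a given subspace [5]. The theory of IRKA includes local convergence for symmetric systems [6] and an interpretation as gradient descent [7]. These results concern stationarity and do not say how good a stationary point is. Interpolation at mirrored Ritz values is also known to make the Galerkin and ADI approximations of a Gramian coincide [8, 9].

The closest earlier result comes from adaptive filtering. Regalia and Mboup [10] bounded the error at every stationary point of the discrete-time Steiglitz–McBride method by a Hankel singular value; see [11] for a multivariable version of that method. No such statement can hold for the tangential iteration, because IRKA-PH has arbitrarily bad fixed points once there are two ports (Example 1).

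The goal of this work is to show that the dynamics of the iteration supply the missing guarantee. The main observation is that the trace of the Jacobian at a fixed point contains a positive quadratic form in the error, so that *an inaccurate fixed point must be unstable*. With positive definite dissipation, the linearly stable fixed points are therefore near-optimal for the state (Theorem 4). For generic systems, they are almost surely the only possible limits (Theorem 5). Theorem 6 gives a weaker bound for semidefinite dissipation, which covers the examples of [1].

Two further results again assume positive definite dissipation. For one port, Theorem 9 bounds the iterates themselves, whether or not they converge. Theorem 10 shows that, after a change of Hamiltonian, the comparison extends to all stable models of the same order. The factor at linearly stable fixed points is then polynomial in $r$, $m$, condition numbers and the logarithm of the accuracy.

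Section 2 reviews the projection and the iteration. Section 3 treats fixed points, Section 4 single-port systems, and Section 5 the choice of Hamiltonian. Section 6 gives two examples.

## 2 Interpolatory reduction of port-Hamiltonian systems

### 2.1 Linear port-Hamiltonian systems

We consider
$$\dot x=(J-R)Qx+Bu,\qquad y=B^TQx,$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $J=-J^T$, $R=R^T\ge0$ and $Q=Q^T>0$. The reduction is invariant under state-space transformations [1, Section 4.2], so we use scaled energy coordinates, in which $Q=I$. Put
$$A=J-R,\quad C=B^T,\quad L=R^{1/2},\quad G(s)=C(sI-A)^{-1}B .$$
Throughout, $A$ is Hurwitz, $1\le r<n$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The system is *strictly dissipative* if $R>0$. In that case we define
$$\mu=\lambda_{\min}(R),\qquad \nu=\|AR^{-1/2}\|^2,\qquad \kappa=\nu/\mu .$$
Thus $\mu$ and $\nu$ are the best constants in
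$$\mu\|v\|^2\le\|Lv\|^2,\qquad \|Av\|^2\le\nu\|Lv\|^2 .\tag{1}$$
We have $\kappa\le\|A\|^2/\mu^2$, and $\kappa$ is the condition number of $R$ when $J=0$. Since $\|Lv\|^2=-\operatorname{Re}v^*Av$, (1) gives
$$\mu\le\|A\|\le\nu,\qquad\|e^{At}\|\le e^{-\mu t},\qquad\|(i\omega I-A)^{-1}\|\le1/\mu .$$
The same bounds hold for every orthogonal compression of $A$.

Let $p=\sqrt{\mu\nu}$ and $A_c=(pI+A)(pI-A)^{-1}$. We have $\|(pI\pm A)v\|^2=p^2\|v\|^2+\|Av\|^2\mp2p\|Lv\|^2$, and $p^2\|v\|^2+\|Av\|^2\le2\nu\|Lv\|^2$. Hence
$$\|A_c\|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/2}\le\rho:=e^{-1/\sqrt\kappa}.\tag{2}$$

### 2.2 Structure-preserving projection

Let $V\in\mathbb R^{n\times r}$ have orthonormal columns, and put $A_r=V^TAV$ and $B_r=V^TB$. The model $G_r(s)=B_r^T(sI-A_r)^{-1}B_r$ is port-Hamiltonian. Its *state error* is
$$E(s)=(sI-A)^{-1}B-V(sI-A_r)^{-1}B_r .$$
Since $G-G_r=B^TE$, a bound on $E$ in $\mathcal H_2$ or $\mathcal H_\infty$ gives the same bound on $G-G_r$, multiplied by $\|B\|$. We write $N=(I-VV^T)AV$.

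Let $P$ solve $AP+PA^T+BB^T=0$, and let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its eigenvalues. In the original coordinates these are the eigenvalues of $PQ$. Every approximation of the state within an $r$-dimensional subspace $\operatorname{Range}(V)$, however its coefficients are produced, has $\mathcal H_2$ error at least
$$\big(\operatorname{tr}(I-VV^T)P\big)^{1/2}\ \ge\ \Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}\ \ge\ \sigma_{r+1}.\tag{3}$$
This is our benchmark in Sections 3 and 4.

### 2.3 The IRKA-PH iteration

We encode the interpolation data in a controllable pair $(F,K)\in\mathbb R^{r\times r}\times\mathbb R^{r\times m}$ with $F$ Hurwitz.

**Algorithm (one step of IRKA-PH [1]).**

1. Solve
$$AX+XF^T+BK^T=0.\tag{4}$$
2. With $X^\dagger=(X^TX)^{-1}X^T$, replace $(F,K)$ by $(F_+,K_+)=(X^\dagger AX,\ X^\dagger B)$.

If $F$ has simple eigenvalues $\lambda_i$ with left eigenvectors $y_i^*$, then $\operatorname{Range}(X)$ is spanned by the vectors $(s_iI-A)^{-1}B\mathsf b_i$, where $s_i=-\lambda_i$ and $\mathsf b_i^T=y_i^*K$. This is the form used in [1]. The reduced model of the step is the projection onto $\operatorname{Range}(X)$. Multiplying (4) by $X^\dagger$ gives
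$$F_++F^T+K_+K^T=0.\tag{5}$$
The new pair is controllable. Indeed, by (5) an uncontrollable eigenvalue of $F_+$ would be an eigenvalue of $-F$, whereas $F_+$ has no eigenvalue in the open right half-plane.

Replacing $(F,K)$ by $(SFS^{-1},SK)$ replaces $X$ by $XS^T$, and changes the new pair by the similarity $S^{-T}$. The step therefore defines a smooth map $\mathcal T$ on the $rm$-dimensional manifold $\mathcal M$ of similarity classes of such pairs [12]. Its domain is the open set where $X$ has rank $r$ and $F_+$ is Hurwitz. The second condition is automatic if $R>0$.

We say that IRKA-PH *converges* if its iterates lie in this domain and tend to a point of it. We call a fixed point *linearly stable* if the Jacobian of $\mathcal T$ there has spectral radius at most one. Every Lyapunov stable fixed point has this property.

## 3 Accuracy of stable fixed points

### 3.1 The Jacobian at a fixed point

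Represent a fixed point by an input-normal pair, so that
$$F+F^T+KK^T=0.\tag{6}$$
Put $M=X^TX$, $V=XM^{-1/2}$ and $B_\perp=B-XK$. Let $P_\perp$ be the controllability Gramian of $(A,B_\perp)$. The first lemma is essentially known [8, 9]; we include the short proof.

**Lemma 1.** *At a fixed point, $(F_+,K_+)=(F,K)$ and $X^TB_\perp=0$. Moreover,*
$$AX=XF-B_\perp K^T,\qquad P=XX^T+P_\perp,\qquad E(s)=(sI-A)^{-1}B_\perp\Theta(s),$$
*where $\Theta$ is unitary on the imaginary axis. In particular, $\|E\|_{\mathcal H_2}^2=\operatorname{tr}P_\perp$.*

**Proof:** Write $(F_+,K_+)=(SFS^{-1},SK)$. By (5), $FS^{-1}+S^{-1}F^T+KK^T=0$, and comparison with (6) gives $S=I$. Hence $X^\dagger B=K$, that is, $X^TB_\perp=0$.

Equations (4) and (6) give the formula for $AX$. They also give $AXX^T+XX^TA^T=B_\perp B_\perp^T-BB^T$, which proves the formula for $P$. Finally, $E(s)=(sI-A)^{-1}B-X(sI-F)^{-1}K$. Thus $(sI-A)E(s)=B_\perp\Theta(s)$ with $\Theta(s)=I-K^T(sI-F)^{-1}K$, and $\Theta$ is all-pass by (6). $\Box$

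**Lemma 2.** *The Jacobian $\mathcal J$ of $\mathcal T$ at a fixed point satisfies*
$$\big|\operatorname{tr}\mathcal J-\operatorname{tr}(M^{-1}\Psi)\big|\le m\|A\|\int_0^\infty\|e^{At}\|\,\|e^{A_rt}\|\,dt,$$
*where*
$$\Psi=\int_0^\infty\operatorname{tr}\big(B_\perp^Te^{At}B_\perp\big)\,e^{A_rt}\,dt .$$

**Proof:** The map $Z\mapsto(F-ZK^T,\ K+Z)$, for small $Z\in\mathbb R^{r\times m}$, gives local coordinates on $\mathcal M$. To see this, suppose that $(-ZK^T,Z)=(\Xi F-F\Xi,\ \Xi K)$ is tangent to the similarity class. Then (6) gives $F\Xi+\Xi F^T=0$, so $\Xi=0$ and $Z=0$. The dimensions agree.

Differentiating (4) in the direction $Z$ gives $A\dot X+\dot XF^T+B_\perp Z^T=0$. Differentiating $X^T(B-XK_+)=0$ gives $M\dot K_+=\dot X^TB_\perp-X^T\dot XK$. Differentiating (5) gives $\dot F_+=-\dot K_+K^T$. The image direction is therefore the coordinate direction $\dot K_+$, and
$$\mathcal J(Z)=M^{-1}\big(\dot X^TB_\perp-X^T\dot XK\big),\qquad \dot X=\int_0^\infty e^{At}B_\perp Z^Te^{F^Tt}dt.\tag{7}$$

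The linear maps $Z\mapsto UZW$ and $Z\mapsto UZ^TW$ have traces $\operatorname{tr}U\operatorname{tr}W$ and $\operatorname{tr}(UW^T)$, respectively. Hence
$$\operatorname{tr}\mathcal J=\int_0^\infty\operatorname{tr}(M^{-1}e^{Ft})\operatorname{tr}(B_\perp^Te^{At}B_\perp)\,dt-\int_0^\infty\operatorname{tr}(X^\dagger e^{At}B_\perp K^Te^{Ft})\,dt .$$
By Lemma 1, $A_r=M^{1/2}FM^{-1/2}$ and $N=-B_\perp K^TM^{-1/2}$. It follows that $\operatorname{tr}(M^{-1}e^{Ft})=\operatorname{tr}(M^{-1}e^{A_rt})$, so the first term is $\operatorname{tr}(M^{-1}\Psi)$. The second term, with its sign, is $\int_0^\infty\operatorname{tr}(V^Te^{At}Ne^{A_rt})\,dt$. It obeys the stated bound because $\operatorname{rank}N\le m$ and $\|N\|\le\|A\|$. $\Box$

The port-Hamiltonian structure makes $\Psi$ positive.

**Lemma 3.** *For $b\in\mathbb R^n$ and $z\in\mathbb R^r$, let $W$ solve $AW+WA_r^T+bz^T=0$. Then*
$$D(b,z):=\int_0^\infty(b^Te^{At}b)(z^Te^{A_rt}z)\,dt=\|LW\|_F^2+\|LVW^T\|_F^2 .$$
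*If $R>0$, then $D(b,z)\ge\|b\|^2\|z\|^2/(2\nu)$.*

**Proof:** Since $W=\int_0^\infty e^{At}bz^Te^{A_r^Tt}dt$, we have
$$D(b,z)=b^TWz=-\operatorname{tr}W^T(AW+WA_r^T).$$
The skew parts of $A$ and $A_r$ drop out, which gives the identity. If $R>0$, then (1) yields
$$\|b\|\|z\|\le\|AW\|_F+\|AVW^T\|_F\le\sqrt\nu\,\big(\|LW\|_F+\|LVW^T\|_F\big)\le\sqrt{2\nu D(b,z)}.\qquad\Box$$

Note that $z^T\Psi z$ is the sum of $D(b,z)$ over the columns $b$ of $B_\perp$.

### 3.2 Strictly dissipative systems

**Theorem 4.** *Suppose that $R>0$. At every linearly stable fixed point of IRKA-PH,*
$$\|E\|_{\mathcal H_2}\le2\sqrt{m\kappa(r+\kappa)}\;\sigma_{r+1},\qquad\|E\|_{\mathcal H_\infty}\le\sqrt{8m(r+\kappa)}\;\frac{\sqrt\nu}{\mu}\,\sigma_{r+1}.$$
*By (3), the $\mathcal H_2$ state error is within the factor $2\sqrt{m\kappa(r+\kappa)}$ of the best that any $r$-dimensional subspace allows.*

**Proof:** Let $\beta=\|B_\perp\|_F$. We may assume $\beta>0$, since otherwise $E=0$. Linear stability gives $\operatorname{tr}\mathcal J\le rm$. The right-hand side in Lemma 2 is at most $m\kappa/2$. By Lemma 3, the symmetric part of $\Psi$ is at least $\beta^2I/(2\nu)$. Therefore
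$$\beta^2\operatorname{tr}M^{-1}\le\nu m(2r+\kappa).\tag{8}$$

Since $XX^T\le P$, this already bounds $\beta$ by a multiple of $\sigma_r$. To reach $\sigma_{r+1}$ we append a column to $X$. Let $d$ be a column of $B_\perp$ with $\|d\|^2\ge\beta^2/m$, and put
$$w=(\nu I-A)^{-1}d,\qquad y=\sqrt{2\nu}\,w=\int_0^\infty\sqrt{2\nu}\,e^{-\nu t}e^{At}d\,dt .$$
By the Cauchy–Schwarz inequality $yy^T\le P_\perp$, so $P\ge[X,y][X,y]^T$.

We have $\|w\|\le\|d\|/\nu$ and $d^Tw=\nu\|w\|^2+\|Lw\|^2$. Also, by (1),
$$\|d\|\le\nu\|w\|+\sqrt\nu\|Lw\|\le\sqrt{2\nu\,d^Tw}.$$
Thus $d^Ty\ge\|d\|^2/\sqrt{2\nu}$. The oblique projector $\Pi=I-yd^T/d^Ty$ has norm $\|y\|\|d\|/d^Ty\le2$.

Since $d^TX=0$, the map $\xi\mapsto(X^\dagger\Pi\xi,\ d^T\xi/d^Ty)$ is a left inverse of $[X,y]$. Using (8), we obtain
$$\sigma_{r+1}^{-2}\le4\|M^{-1}\|+\frac{2\nu}{\|d\|^2}\le\frac{8\nu m(r+\kappa)}{\beta^2}.$$
Lemma 1 gives $\|E\|_{\mathcal H_2}^2\le\beta^2/(2\mu)$ and $\|E\|_{\mathcal H_\infty}\le\beta/\mu$, and both bounds follow. $\Box$

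**Remark 1.** The theorem assumes no symmetry, no normality and no gap between singular values. The comparison is made at the same order $r$, and $n$ enters the factor only through $\kappa$.

### 3.3 The influence of the initialization

Call $(A,B)$ *nondegenerate* if the rational map $(F,K)\mapsto(F_+,K_+)$ has an invertible derivative at some point. The next proof follows the familiar argument that first-order methods avoid strict saddle points [13].

**Theorem 5.** *If $(A,B)$ is nondegenerate, then the initializations from which IRKA-PH converges to a fixed point that is not linearly stable form a null set in $\mathcal M$. If $n\ge r+m$, then all $(A,B)$ outside a proper algebraic subset of $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ are nondegenerate.*

*Consequently, for generic strictly dissipative systems with $n\ge r+m$ and for almost every initialization, IRKA-PH can converge only to a model that satisfies the bounds of Theorem 4.*

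**Proof:** The map on pairs sends each similarity class diffeomorphically onto a similarity class. Its derivative is therefore invertible exactly when that of $\mathcal T$ is. Its Jacobian determinant is a nonzero rational function. So $\mathcal T$ is a local diffeomorphism off a null set, and preimages of null sets under $\mathcal T$ are null.

Take a fixed point that is not linearly stable. Split the local coordinates as $\mathcal U\oplus\mathcal S$, where $\mathcal U\ne\{0\}$ is the spectral subspace of $\mathcal J$ for $|\lambda|>1$ and $\mathcal S$ is the complementary one. In suitable norms, $\mathcal J$ expands $\mathcal U$ by at least $a$ and $\mathcal S$ by at most $a'$, where $a>a'>1$. Use the maximum of the two norms, and choose a closed ball on which $\mathcal T-\mathcal J$ has Lipschitz constant $\delta<(a-a')/2$.

Suppose that the difference $(u,v)\in\mathcal U\oplus\mathcal S$ of two orbits in this ball satisfies $\|v\|\le\|u\|$. Then this inequality persists, and $\|u\|$ grows by a factor of at least $a-\delta>1$ at each step. Hence the closed set of points whose orbits stay in the ball meets each translate of $\mathcal U$ at most once, and it is null by Fubini's theorem.

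The interiors of countably many such balls cover all fixed points that are not linearly stable. An orbit converging to one of these points eventually stays in one of the balls. Taking preimages under the iterates of $\mathcal T$ proves the first claim.

The determinant is rational in $(A,B,F,K)$ jointly, so one example proves the second claim. Take a Hurwitz pair satisfying (6) and a matrix $U\in\mathbb R^{(n-r)\times m}$ with orthonormal columns. Set
$$A=\begin{bmatrix}F&0\\-UK^T&-I\end{bmatrix},\qquad B=\begin{bmatrix}K\\U\end{bmatrix}.$$
Then $X=[I,0]^T$ and $(F,K)$ is a fixed point. Formula (7) gives $\mathcal J(Z)=(I-F)^{-1}Z$, which is invertible. The last claim follows because the strictly dissipative systems form an open set. $\Box$

### 3.4 Semidefinite dissipation

Now allow $R$ to be singular. Put $\alpha=\|A\|$ and $\tau=\alpha\int_0^\infty\|e^{At}\|dt$. Since $A$ is Hurwitz, $(A,L)$ is observable. There are thus an integer $h\ge0$ and a constant $\gamma>0$ such that
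$$\max_{0\le j\le h}\alpha^{-j-1/2}\|LA^jv\|\ge\gamma\|v\|\qquad(v\in\mathbb R^n).\tag{9}$$
The least such $h$ is the hypocoercivity index [14].

**Theorem 6.** *Suppose that (9) holds and $r>hm$. At every linearly stable fixed point of IRKA-PH,*
$$\|E\|_{\mathcal H_2}\le\Big(\frac{2^{2h+1}}{\gamma}\Big)^{6}\sqrt{m\tau(r+\tau)}\;\sigma_{r-hm}.$$

**Proof:** Rescale time so that $\alpha=1$, and put $c=2^{2h+1}/\gamma$. The subspace
$$\mathcal Z=\{z:\ NA_r^jz=0\ \text{ for }0\le j<h\}$$
has codimension at most $hm$. For $z\in\mathcal Z$ and $j\le h$ we have $VA_r^jz=A^jVz$. We claim that $D(b,z)\ge c^{-12}$ for all unit vectors $b\in\mathbb R^n$ and $z\in\mathcal Z$.

By (9), we can choose unit vectors $\xi,\xi'$ such that each of the series
$$f(t)=\sum_{i\ge0}(-t)^i\,\xi^TLA^ib,\qquad g(t)=\sum_{j\ge0}t^j\,\xi'^TLVA_r^jz$$
has a coefficient of index at most $h$ and modulus at least $\gamma$. All coefficients have modulus at most one. After substituting $bz^T=-AW-WA_r^T$, the $k$th coefficient of $fg$ telescopes to
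$$-\xi^TL\big(W(A_r^T)^{k+1}+(-1)^kA^{k+1}W\big)V^TL\xi' .$$
By Lemma 3 its modulus is at most $\sqrt{2D}$, where $D=D(b,z)$. Hence $|fg|\le2\sqrt{2D}$ on $|t|=1/2$.

By Cauchy's estimate, $|f(t_0)|\ge\gamma4^{-h}$ at some point with $|t_0|=1/4$. The function $\log(2/|f|)$ is nonnegative and superharmonic on $|t|\le1/2$, and the normalized Poisson kernel of this disc at $t_0$ is at least $1/3$. The mean of $\log(2/|f|)$ over $|t|=1/2$ is therefore at most $3\log c$. The same holds for $g$. Adding the two bounds gives $4/(2\sqrt{2D})\le c^6$, which proves the claim.

The span of the eigenvectors for the $hm+1$ smallest eigenvalues of $M$ contains a unit vector $z\in\mathcal Z$. These eigenvalues are at most $\sigma_{r-hm}^2$, because $XX^T\le P$. So $M^{-1}\ge zz^T/\sigma_{r-hm}^2$. The symmetric part of $\Psi$ is positive semidefinite, and Lemma 2 gives
$$\frac{c^{-12}\|B_\perp\|_F^2}{\sigma_{r-hm}^2}\le\operatorname{tr}(M^{-1}\Psi)\le m(r+\tau).$$
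Finally, $\|E\|_{\mathcal H_2}^2=\operatorname{tr}P_\perp\le\tau\|B_\perp\|_F^2$, since $\|e^{At}\|\le1$. $\Box$

**Remark 2.** The mass-spring-damper chain and the ladder network tested in [1] have $h=1$ and $m=2$. Indeed, a nonzero pure displacement accelerates some damped mass, and a nonzero pure charge changes the current through some resistor. For these systems the bound involves $\sigma_{r-2}$. The constants $\gamma$ and $\tau$ depend on the length of the chain.

## 4 Single-port systems: bounds without convergence

In this section $m=1$, $B=b$, $R>0$, and $(A,b)$ is controllable. A point of $\mathcal M$ is then determined by the characteristic polynomial of $F$. Let $\chi_0$ be any real monic Hurwitz polynomial of degree $r$, and let $\chi_1,\chi_2,\dots$ be the iterates. Put
$$q_k(s)=(-1)^r\chi_k(-s),\qquad c_k=q_k(A)^{-1}b .$$
Then $|q_k|=|\chi_k|$ on the imaginary axis. The subspace of step $k$ is $\{\varphi(A)c_k:\deg\varphi<r\}$. It has dimension $r$, so the iteration never breaks down.

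Let $E_k$ be the state error of step $k$. With $V$ the basis of that step, put $d_k=(I-VV^T)b$ and $\eta_k=\|d_k\|$. Since $b=q_k(A)c_k$, we have $d_k=\chi(A)c_k$ for some monic $\chi$ of degree $r$. Then $\chi(A_r)V^Tc_k=V^Td_k=0$, and $V^Tc_k$ is cyclic for $A_r$. Hence
$$d_k=\chi_{k+1}(A)c_k,\qquad\eta_k>0.\tag{10}$$
For scalar functions, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote the norms on the imaginary axis, the latter with measure $d\omega/2\pi$.

**Lemma 7.** *We have*
$$E_k(s)=(sI-A)^{-1}d_k\,\frac{q_k(s)}{\chi_{k+1}(s)}.\tag{11}$$
*For every real polynomial $\varphi$ of degree at most $r$,*
$$\eta_k\Big\|\frac{\varphi}{\chi_{k+1}}\Big\|_\infty\le\sqrt{1+\kappa}\;\|\varphi(A)c_k\|,\tag{12}$$
$$\eta_k\sqrt\nu\;\Big\|\frac{\varphi}{(s+\nu)\chi_{k+1}}\Big\|_2\le\|\varphi(A)c_k\|.\tag{13}$$

**Proof:** Write $\chi=\chi_{k+1}$. Let $\deg\psi<r$ and $\psi(A)c_k=Vz$. As a function of $\lambda$, the quotient $\big(\psi(\lambda)-\chi(\lambda)\psi(s)/\chi(s)\big)/(s-\lambda)$ is a polynomial of degree less than $r$. It gives a vector $v$ in the range of $V$ with
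$$(sI-A)v=Vz-d_k\,\psi(s)/\chi(s).$$
Taking components along and orthogonal to that range, we find
$$v=V(sI-A_r)^{-1}z,\qquad N(sI-A_r)^{-1}z=d_k\,\psi(s)/\chi(s).$$
The choice $\psi=q_k-\chi$ has $Vz=b-d_k$ and $z=B_r$, and it proves (11).

For general $\psi$, (1) gives
$$\eta_k^2\|\psi/\chi\|_2^2=\int_0^\infty\|Ne^{A_rt}z\|^2dt\le\nu\int_0^\infty\|LVe^{A_rt}z\|^2dt=\frac\nu2\|z\|^2 .$$
With $w=(i\omega I-A_r)^{-1}z$, it also gives
$$\eta_k^2|(\psi/\chi)(i\omega)|^2\le\nu\|LVw\|^2=\nu\operatorname{Re}w^*z\le\kappa\|z\|^2 .$$
Now write $\varphi=a\chi+\psi$, so that $\|\varphi(A)c_k\|^2=a^2\eta_k^2+\|z\|^2$. The left side of (12) is at most $|a|\eta_k+\sqrt\kappa\|z\|$. The left side of (13) is at most $(|a|\eta_k+\|z\|)/\sqrt2$. The Cauchy–Schwarz inequality finishes the proof. $\Box$

We use the Hankel-norm approximation theorem [15, 16]: for every stable real system there is a stable real system of order at most $r$ whose distance from it in the Hankel norm is the $(r+1)$st Hankel singular value. It provides a single test polynomial that serves at every step.

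**Lemma 8.** *There is a real monic polynomial $\varphi_*$ of degree $r$ such that the numbers $U_k=\|\varphi_*/((s+\nu)\chi_k)\|_2$ satisfy*
$$\eta_kU_{k+1}\le2\sqrt\nu\,\sigma_{r+1}U_k\qquad(k\ge0).$$

**Proof:** The system $H(s)=\sqrt2L(sI-A)^{-1}b$ has observability Gramian $I$, so its Hankel singular values are the $\sigma_j$. Let $\tilde H$ be an optimal Hankel-norm approximant, with state matrix $\tilde A$. Let $\varphi_*$ be a real monic multiple of $\det(sI-\tilde A)$ of degree $r$.

The function $f(\lambda)=\varphi_*(\lambda)/((\nu-\lambda)q_k(\lambda))$ is strictly proper, with poles in the open right half-plane. Hence $f(\lambda)=\int_0^\infty e^{\lambda t}u(t)\,dt$ for $\operatorname{Re}\lambda\le0$, where $\|u\|_{L^2}=U_k$. The past input $u(-t)$ drives $H$ to the state $f(A)b$. It drives $\tilde H$ to zero, because $f(\tilde A)=0$. The future output of $H-\tilde H$ therefore has norm $\|f(A)b\|$, and so $\|f(A)b\|\le\sigma_{r+1}U_k$. Consequently
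$$\|\varphi_*(A)c_k\|=\|(\nu I-A)f(A)b\|\le2\nu\,\sigma_{r+1}U_k .$$
Now apply (13). $\Box$

We measure the size of step $k$ by
$$\Delta_k=\log\big(\|\chi_k/\chi_{k+1}\|_\infty\,\|\chi_{k+1}/\chi_k\|_\infty\big).$$
This is the oscillation of $\log|\chi_k/\chi_{k+1}|$ on the axis, and it can be computed from the interpolation points alone. It is Hilbert's projective distance, and the contraction argument below is in the spirit of Birkhoff [17].

**Theorem 9.** *Suppose that $m=1$, $R>0$ and $(A,b)$ is controllable. For every initialization in the open right half-plane that is closed under conjugation, the following hold.*

*(a) For all $k\ge0$,*
$$\|E_k\|_{\mathcal H_2}\le e^{\Delta_k}\sqrt{2\kappa}\;\sigma_{r+1},\qquad\|E_k\|_{\mathcal H_\infty}\le2e^{\Delta_k}\frac{\sqrt\nu}\mu\,\sigma_{r+1}.$$

*(b) For all $k\ge1+3\sqrt\kappa\,\log(2r\log(3\kappa))$, whether or not the iteration converges,*
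$$e^{\Delta_k}\le e\,(1+\kappa)^{3\sqrt\kappa}.$$

*(c) For all $k\ge1$ and every frequency $\omega$,*
$$\Big(\prod_{j=1}^k\|E_j(i\omega)\|\Big)^{1/k}\le2\,(3\kappa)^{2r/k}\,\frac{\sqrt\nu}\mu\,\sigma_{r+1}.$$

**Proof:** We have $U_k\le\|\chi_{k+1}/\chi_k\|_\infty U_{k+1}$. Lemma 8 then gives
$$\eta_k\|\chi_k/\chi_{k+1}\|_\infty\le2\sqrt\nu\,e^{\Delta_k}\sigma_{r+1},$$
and (a) follows from (11).

For $j\ge1$ the roots of $\chi_j$ are eigenvalues of a compression of $A$. They satisfy $\operatorname{Re}\lambda\le-\mu$ and $|\lambda|\le\nu$. Comparing linear factors gives
$$\|\chi_j/\chi_k\|_\infty\le(1+2\kappa)^r\le(3\kappa)^r\qquad(j,k\ge1).\tag{14}$$
By (11) and Lemma 8, the product in (c) telescopes:
$$\prod_{j=1}^k\|E_j(i\omega)\|\le\Big(\frac{2\sqrt\nu\,\sigma_{r+1}}\mu\Big)^k\,\frac{U_1}{U_{k+1}}\,\Big|\frac{\chi_1(i\omega)}{\chi_{k+1}(i\omega)}\Big| .$$
By (14), each of the last two factors is at most $(3\kappa)^r$. This proves (c).

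For (b), put $g=q_k/q_{k+1}$. Apply (12) at step $k+1$ with $\varphi=\chi_{k+1}$, and at step $k$ with $\varphi=\chi_{k+2}$. By (10),
$$\eta_{k+1}\|\chi_{k+1}/\chi_{k+2}\|_\infty\le\sqrt{1+\kappa}\,\|g(A)d_k\|,$$
$$\eta_k\|\chi_{k+2}/\chi_{k+1}\|_\infty\le\sqrt{1+\kappa}\,\|g(A)^{-1}d_{k+1}\| .$$
Multiplying these gives $e^{\Delta_{k+1}}\le(1+\kappa)\|g(A)\|\,\|g(A)^{-1}\|$.

In the variable $\zeta=(p+s)/(p-s)$, the function $g$ has no zeros or poles in the closed unit disc. So $\log|g|$ is harmonic there, with oscillation $\Delta_k$ on the boundary. By (2) and von Neumann's inequality, $\|g(A)^{\pm1}\|\le\max_{|\zeta|\le\rho}|g|^{\pm1}$.

For $|\zeta|\le\rho$ the normalized Poisson kernel is at least
$$\frac{1-\rho}{1+\rho}=\tanh\frac1{2\sqrt\kappa}\ge\frac1{3\sqrt\kappa}.$$
This common part of the kernels cancels in differences. The oscillation of $\log|g|$ on $|\zeta|\le\rho$ is therefore at most $(1-1/(3\sqrt\kappa))\Delta_k$, and
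$$\Delta_{k+1}\le\Big(1-\frac1{3\sqrt\kappa}\Big)\Delta_k+\log(1+\kappa).$$
Thus $\Delta_k\le e^{-(k-1)/(3\sqrt\kappa)}\Delta_1+3\sqrt\kappa\log(1+\kappa)$. Since $\Delta_1\le2r\log(3\kappa)$ by (14), (b) follows. $\Box$

**Remark 3.** By (10), $\chi_{k+1}$ minimizes $\|\varphi(A)q_k(A)^{-1}b\|$ over monic $\varphi$ of degree $r$. Single-port IRKA-PH is thus a continuous-time relative of the Steiglitz–McBride method, and the case $\Delta_k=0$ of (a) is the analogue of the bound of Regalia and Mboup [10]. The new content of Theorem 9 is that no stationarity is required. The constant in (b) is large, but it is independent of $r$, $b$ and the initialization. We do not know whether it can be made polynomial in $\kappa$.

## 5 The influence of the Hamiltonian

The state may be harder to approximate than the transfer function. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the Hankel singular values of $G$. Every stable model $\tilde G$ of order at most $r$, structured or not, satisfies [16]
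$$\|G-\tilde G\|_{\mathcal H_\infty}\ge\varsigma_{r+1}.\tag{15}$$

Any $Q>0$ with $QB=C^T$ and $A^TQ+QA\le0$ gives another port-Hamiltonian representation of the same $(A,B,C)$, and IRKA-PH can be run with it [3]. The preceding results then apply in the norm $\|v\|_Q^2=v^TQv$. We construct a $Q$ for which they nearly reach (15). It is an exponentially weighted analogue of Willems' available storage [18].

Suppose that $R>0$, that $(A,B,C)$ is minimal, and that $\operatorname{rank}B=m$. The symbols $\mu,\nu,\kappa,p,A_c,P$ keep their meaning for the original Hamiltonian. Fix a real number $\ell\ge2\sqrt\kappa$ and put $\Omega=e^{1/\ell}A_c$. By (2), $\|\Omega\|\le e^{-1/\ell}$.

Define $\mathcal Ox=(C\Omega^jx)_{j\ge0}$. Let $\mathbb T$ be the symmetric block Toeplitz operator on square-summable sequences whose $(i,j)$ block is $C\Omega^{i-j}B$ for $i\ge j$. Its symbol on $|\zeta|=1$ is
$$B^T(I-\zeta\Omega)^{-*}(I-\Omega^T\Omega)(I-\zeta\Omega)^{-1}B\ \ge\ \frac{1-\|\Omega\|}{1+\|\Omega\|}\,CB\ \ge\ \frac{CB}{3\ell}.\tag{16}$$
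So $\mathbb T$ is invertible, and we set
$$Q_\ell=\mathcal O^T\mathbb T^{-1}\mathcal O .$$

**Theorem 10.** *Suppose that $R>0$, $(A,B,C)$ is minimal, $\operatorname{rank}B=m$ and $\ell\ge2\sqrt\kappa$. Then $Q_\ell$ is the energy matrix of a strictly dissipative port-Hamiltonian representation of $(A,B,C)$. Put*
$$\theta=\frac{2\sqrt\kappa}\ell,\qquad\Gamma=\frac{\|CB\|}\mu,\qquad\varepsilon=27\,\ell^3\operatorname{cond}(CB)^{1/2}\,\Gamma^\theta\varsigma_{r+1}^{1-\theta},$$
*and run IRKA-PH with $Q_\ell$.*

*(a) Every linearly stable fixed point satisfies $\|G-G_r\|_{\mathcal H_\infty}\le\sqrt{8m(r+9\ell^2)}\;\varepsilon$. In particular, for $\ell=2\sqrt\kappa\max\{1,\log(\Gamma/\varsigma_{r+1})\}$,*
$$\|G-G_r\|_{\mathcal H_\infty}\le27e\,\ell^3\sqrt{8m(r+9\ell^2)\operatorname{cond}(CB)}\;\;\varsigma_{r+1}.$$

*(b) If $m=1$, then for every initialization as in Theorem 9, the model of every step $k\ge1+9\ell\log(2r\log(27\ell^2))$ satisfies*
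$$\|G-G_r\|_{\mathcal H_\infty}\le2e\,(1+9\ell^2)^{9\ell}\,\varepsilon .$$

**Proof:** Write $Q=Q_\ell$. Observability gives $Q>0$. Since $\mathcal OB$ is the first block column of $\mathbb T$, we have $QB=C^T$. Next,
$$\|x\|_Q^2=\sup_u\big(2\langle u,\mathcal Ox\rangle-\langle u,\mathbb Tu\rangle\big).$$
Restricting the supremum to sequences with $u_0=0$ gives $\|\Omega x\|_Q^2$, because $\mathbb T$ is Toeplitz. Hence $\|\Omega x\|_Q\le\|x\|_Q$, that is,
$$\|(pI+A)v\|_Q\le e^{-1/\ell}\|(pI-A)v\|_Q .$$
Expanding the squares and using $2\coth(1/\ell)\le2(\ell+1)\le3\ell$, we obtain
$$p^2\|v\|_Q^2+\|Av\|_Q^2\le-3\ell p\;v^TQAv .$$
The new representation is therefore strictly dissipative, with constants
$$\mu_\ell\ge\frac p{3\ell},\qquad\nu_\ell\le3\ell p,\qquad\kappa_\ell\le9\ell^2.\tag{17}$$

It remains to bound $\sigma_{r+1}(Q)^2$, the $(r+1)$st eigenvalue of $P^{1/2}QP^{1/2}$. Let $x=P^{1/2}\xi$ with $\|\xi\|=1$, so that $\|x\|^2\le\|P\|\le\Gamma/2$. Put
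$$y_j=CA_c^jx,\qquad w_j=\sqrt{2p}\,C(pI-A)^{-1}A_c^jx .$$
For a sequence $w$, write $|w|_\ell^2=\sum_je^{2j/\ell}\|w_j\|^2$. Then $\|\mathcal Ox\|=|y|_\ell$. The identity $y_j+y_{j+1}=\sqrt{2p}\,w_j$ gives
$$|y|_\ell\le\frac{\sqrt{2p}}{1-e^{-1/\ell}}\,|w|_\ell\le\frac{3\ell}2\sqrt{2p}\;|w|_\ell .\tag{18}$$

The observability Gramian $W_o$ of $(A,C)$ satisfies
$$W_o-A_c^TW_oA_c=2p\,(pI-A)^{-T}C^TC(pI-A)^{-1}.$$
Thus $\sum_j\|w_j\|^2=\xi^TP^{1/2}W_oP^{1/2}\xi$. This is at most $\varsigma_{r+1}^2$ for $\xi$ in a subspace of codimension $r$. Also, by (2) and $p=\mu\sqrt\kappa$,
$$|w|_{2\sqrt\kappa}^2\le\frac2p\|C\|^2\|x\|^2\sum_{j\ge0}e^{-j/\sqrt\kappa}\le\frac4\mu\|C\|^2\|x\|^2\le2\Gamma^2 .$$
On that subspace, Hölder's inequality gives $|w|_\ell\le\sqrt2\,\Gamma^\theta\varsigma_{r+1}^{1-\theta}$. By (16), (18) and the Courant–Fischer theorem,
$$\sigma_{r+1}(Q)\le(3\ell)^{3/2}\big(p\,\|(CB)^{-1}\|\big)^{1/2}\,\Gamma^\theta\varsigma_{r+1}^{1-\theta}.$$

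Since $\|Q^{1/2}B\|^2=\|CB\|$, this and (17) yield
$$\|Q^{1/2}B\|\,\frac{\sqrt{\nu_\ell}}{\mu_\ell}\,\sigma_{r+1}(Q)\le\varepsilon .$$
Parts (a) and (b) now follow from the $\mathcal H_\infty$ bounds of Theorems 4 and 9. For the special value of $\ell$ in (a), we have $(\Gamma/\varsigma_{r+1})^\theta\le e$. $\Box$

**Remark 4.** In view of (15), part (a) compares IRKA-PH with every stable model of order $r$. Part (b) says that for one port and each $\theta\in(0,1]$, a single Hamiltonian gives the error $c(\kappa,\theta)\,\Gamma^\theta\varsigma_{r+1}^{1-\theta}$ at all orders, with no convergence assumption. These results support the observation in [3], although $Q_\ell$ is not the minimal storage function used there. They concern accuracy only: $Q_\ell$ is dense in general, and we make no claim about the cost of computing it.

## 6 Examples

**Example 1 (linear stability cannot be dropped).** Let $A=-I_2$, $B=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, and $r=1$. Then $\kappa=1$. The point $s=1$ with direction $(0,1)^T$ is a fixed point, and
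$$\|E\|_{\mathcal H_2}=1/\sqrt2,\qquad\sigma_2=\epsilon/\sqrt2 .$$
The ratio is unbounded as $\epsilon\to0$. By (7), the Jacobian has the eigenvalue $\epsilon^{-2}$. Thus the fixed point becomes more unstable as it becomes less accurate.

**Example 2 (the factor must grow with $\kappa$).** Let $A=-\operatorname{diag}(1,\kappa)$, $b=(1,3)^T$ and $r=1$. Write the interpolation point as $s=\kappa t$. As $\kappa\to\infty$, the iteration tends smoothly near $t=1/2$ to
$$t\mapsto\frac{9t^2}{(1+t)^2+9t^2}.$$
This map fixes $t=1/2$ and has derivative $2/3$ there. For large $\kappa$, IRKA-PH therefore has an attracting fixed point $s\sim\kappa/2$.

The first entry of $B_\perp$ is $(1-s)/(1+s)$, so $\|E\|_{\mathcal H_2}^2\ge\frac12-o(1)$. On the other hand, $\sigma_2^2\le P_{22}=9/(2\kappa)$. The ratio $\|E\|_{\mathcal H_2}/\sigma_2$ is thus at least $(1-o(1))\sqrt\kappa/3$. The factor $\sqrt{2\kappa}$ in Theorem 9(a) is sharp up to a constant.

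## 7 Conclusions

For strictly dissipative port-Hamiltonian systems, every linearly stable fixed point of IRKA-PH approximates the state within a polynomial factor of the global optimum. For minimal systems with independent ports, a suitable Hamiltonian extends this comparison to the transfer function and to all stable models of the same order, up to additional logarithmic factors. For one port, the iterates become accurate from any start in the right half-plane, even if they never settle.

We have not shown that the iteration converges, or that a linearly stable fixed point exists. For several ports, the accuracy of nonconvergent runs from almost every initialization remains open.

## References

[1] S. Gugercin, R. V. Polyuga, C. Beattie, A. van der Schaft. Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems. *Automatica* 48 (2012). arXiv:1101.3485.

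[2] S. Gugercin, A. C. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30 (2008).

[3] T. Breiten, B. Unger. Passivity preserving model reduction via spectral factorization. *Automatica* 142 (2022). arXiv:2103.13194.

[4] T. Breiten, R. Morandin, P. Schulze. Error bounds for port-Hamiltonian model and controller reduction based on system balancing. arXiv:2012.15266.

[5] S. Chaturantabut, C. Beattie, S. Gugercin. Structure-preserving model reduction for nonlinear port-Hamiltonian systems. arXiv:1601.00527.

[6] G. Flagg, C. Beattie, S. Gugercin. Convergence of the iterative rational Krylov algorithm. *Systems Control Lett.* 61 (2012). arXiv:1107.5363.

[7] P. Mlinarić, C. Beattie, Z. Drmač, S. Gugercin. IRKA is a Riemannian gradient descent method. arXiv:2311.02031.

[8] G. Flagg, S. Gugercin. On the ADI method for the Sylvester equation and the optimal-$\mathcal H_2$ points. *Appl. Numer. Math.* 64 (2013).

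[9] T. Wolf, H. K. F. Panzer, B. Lohmann. ADI iteration for Lyapunov equations: a tangential approach and adaptive shift selection. arXiv:1312.1142.

[10] P. A. Regalia, M. Mboup. Undermodeled adaptive filtering: an a priori error bound for the Steiglitz–McBride method. *IEEE Trans. Circuits Syst. II* 43 (1996).

[11] M. Mboup et al. A multivariable Steiglitz–McBride method: stationary points and a priori error bound. *Internat. J. Control* 68 (1997), 125–153.

[12] M. Hazewinkel, R. E. Kalman. On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In *Mathematical Systems Theory*, Springer, 1976.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176 (2019).

[14] F. Achleitner, A. Arnold, V. Mehrmann. Hypocoercivity and controllability in linear semi-dissipative Hamiltonian ordinary differential equations and differential-algebraic equations. *ZAMM* 103 (2023).

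[15] V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15 (1971).

[16] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39 (1984).

[17] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85 (1957).

[18] J. C. Willems. Dissipative dynamical systems, Part II: linear systems with quadratic supply rates. *Arch. Rational Mech. Anal.* 45 (1972).
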